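# ON THE OPTIMUM PARAMETER OF THE MODIFIED GAUSS-SEIDEL METHOD AND ITS COMPARISON WITH SOR FOR MODEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Miao and Zheng studied a modified Gauss-Seidel method for $H$-matrices with parameters larger than one. We determine how much such parameters can gain for the superdiagonal preconditioner $I+\alpha S$. We first prove analogues of the Ostrowski-Reich theorem and of Young's eigenvalue relation, and a square-root acceleration bound for symmetric $H$-matrices under a smoothness condition. For separable model problems in the natural ordering, we then find the optimum scalar $\alpha\ge0$ and the optimum rate, to leading order as the mesh is refined. The ratio of this rate to that of optimum point SOR tends to $\sqrt{8a/(3-4a)}$, where $a\in(0,1/2)$ is the normalized coupling along the grid lines. Thus the two methods tie on the five-point Poisson problem. For anisotropic diffusion on a square, the modified method is asymptotically faster per sweep exactly when the lines follow the stronger coupling.

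2020 *Mathematics Subject Classification.* 65F10, 65F08, 15B05.

*Key words and phrases.* Modified Gauss-Seidel method, preconditioner, optimum parameter, SOR method, $H$-matrix.

## 1. Introduction

We are concerned with the linear system

$$Ax=b,\qquad A=(a_{i,j})=I-L-U, \tag{1.1}$$

where $L$ and $U$ are strictly lower and strictly upper triangular matrices of order $n$. Given a nonsingular preconditioner $P$, write $PA=M_P-N_P$, where $M_P$ is the lower triangular part of $PA$. If $M_P$ is nonsingular, the modified Gauss-Seidel (MGS) method is

$$x_{k+1}=T_Px_k+M_P^{-1}Pb,\qquad T_P=M_P^{-1}N_P. \tag{1.2}$$

Its asymptotic rate of convergence is $R(T_P)=-\log\rho(T_P)$, where $\rho$ denotes the spectral radius.

Let $S$ be the first superdiagonal part of $U$. Gunawardena, Jain and Snyder [2] introduced the preconditioner $I+S$. Kohno et al. [4] extended it to

$$P=I+W,\qquad W=\operatorname{diag}(\alpha_1,\ldots,\alpha_n)S, \tag{1.3}$$

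with real parameters $\alpha_i$. When all $\alpha_i$ equal $\alpha$, we write $T_\alpha$ for $T_P$. Variants built from the largest entries of the rows were proposed in [6, 15].

The theory of these methods rests mainly on nonnegativity and diagonal dominance. Comparisons with the Gauss-Seidel method are known when $PA$ retains nonpositive off-diagonal entries; see [7] and the unified treatment in [13]. Miao and Zheng [8] used $H$-splittings to prove convergence for the variant $P_{\max}(\alpha)$ with some parameters larger than one. Experiments have gone further. Those of [8] show convergence for a convection-diffusion problem at $\alpha=3.8$, where $PA$ is far from diagonally dominant. Those of [9] show a related method beating optimum successive overrelaxation (SOR). To the best of our knowledge, however, neither the optimum $\alpha$ nor the order of the optimum rate has been established, even for the Poisson equation.

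In this paper, we settle both questions for the preconditioner $I+\alpha S$, with scalar $\alpha\ge0$, on the separable model problems of Definition 2.3. These include the standard discretizations of axis-aligned diffusion on boxes of dimension at least two and, after a diagonal similarity, of the same equations with constant convection. Let $a$ be the coupling along the grid lines and $\delta$ the smallest eigenvalue of $A$. We prove that, as the mesh is refined, the asymptotically optimum parameter and rate are

$$\alpha=\frac1a\left(1-\frac{2(1-a)+o(1)}{\sqrt{a(3-4a)}}\sqrt\delta\right),\qquad R(T_\alpha)\sim8\sqrt{\frac{a\delta}{3-4a}}. \tag{1.4}$$

Young's rate for optimum SOR is asymptotic to $\sqrt{8\delta}$. Hence MGS is faster per sweep if $a>1/4$ and slower if $a<1/4$, and the two agree to leading order if $a=1/4$. In contrast, every fixed $\alpha\in[0,1/a)$ gives a rate $O(\delta)$.

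Section 2 collects definitions and two classical lemmas. Section 3 treats convergence and acceleration for wider classes of matrices. The optimum parameter is determined in Section 4, and Section 5 contains examples.

## 2. Preliminaries

We write $J=L+U$ for the Jacobi matrix, $|J|$ for its entrywise absolute value, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants independent of the mesh.

**Definition 2.1.** The matrix $A=I-J$ is an *$H$-matrix* if $\rho(|J|)<1$.

**Definition 2.2** ([14])**.** A matrix $(a_{i,j})$ is *consistently ordered* if there are integers $\ell_i$ such that $\ell_j=\ell_i+1$ whenever $i<j$ and at least one of $a_{i,j},a_{j,i}$ is nonzero.

**Definition 2.3.** Let $Z$ be the $m\times m$ matrix with ones on the first superdiagonal and zeros elsewhere. A *model sequence* is a sequence of matrices

$$A=I-a\,I\otimes(Z+Z^T)-B\otimes I,\qquad m\to\infty,$$

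with the following properties:

1. $a=a_m$ tends to a limit in $(0,1/2)$.
2. $B=B_m$ is real, symmetric and consistently ordered, has zero diagonal, and may have any order.
3. The number $\eta=1-2a-\rho(B)$ satisfies $0\le\eta\le Cm^{-2}$.

Here $m$ is the number of points on a grid line, and $B$ couples the lines. The matrix $A$ is consistently ordered, since the $p$th point of line $i$ can be given the level $\ell_i+p$. The matrices $B$ and $-B$ are similar through $\operatorname{diag}((-1)^{\ell_i})$. Hence $\rho(B)$ is an eigenvalue of $B$, and the smallest eigenvalue of $A$ is

$$\delta=1-\rho(J)=\eta+2a\Big(1-\cos\frac{\pi}{m+1}\Big)\asymp m^{-2}. \tag{2.1}$$

**Lemma 2.1** (Householder-John; see [10])**.** *Let $A$ be Hermitian, $M$ nonsingular, and $M+M^*-A$ positive definite. Then $\rho(I-M^{-1}A)<1$ if and only if $A$ is positive definite.*

**Lemma 2.2** ([14])**.** *Let $A=I-J$ be symmetric, positive definite and consistently ordered. The spectral radius of the SOR matrix $\mathcal L_\omega$ is smallest at $\omega_b=2/(1+\sqrt{1-\rho(J)^2})$, where it equals $\omega_b-1$.*

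For a model sequence this gives $R(\mathcal L_{\omega_b})\sim\sqrt{8\delta}$.

## 3. Convergence analysis

Let $P$ be given by (1.3), and let $t_i=-\alpha_ia_{i,i+1}$ be the superdiagonal entries of $W$. Since $WL$ is lower triangular,

$$M_P=I-PL,\qquad N_P=PU-W.$$

The diagonal entries of $M_P$ are $1+t_ia_{i+1,i}$ for $i<n$, and $1$. When they are nonzero,

$$T_P=I-M^{-1}A,\qquad M=P^{-1}-L. \tag{3.1}$$

Thus MGS has the form of SOR with the matrix $P$ in place of $\omega I$, as noted by Kohno and Niki [5]. This leads to an analogue of the Ostrowski-Reich theorem.

**Theorem 3.1.** *Let $A$ be Hermitian with unit diagonal, and let $|\alpha_ia_{i,i+1}|<1$ for $i<n$. Then the MGS method is well defined and convergent if and only if $A$ is positive definite.*

*Proof.* If $A$ is positive definite, then $|a_{i+1,i}|<1$, so $M_P$ is nonsingular. In either case,

$$M+M^*-A=P^{-1}+P^{-*}-I=P^{-1}(I-WW^*)P^{-*}. \tag{3.2}$$

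The matrix $I-WW^*$ is diagonal with entries $1-|t_i|^2$ and $1$. Lemma 2.1 now gives the result. □

*Remark 3.1.* The bound $1$ cannot be increased. For $n=2$ and $a_{1,2}=a_{2,1}=-s$, the matrix $T_P$ has the eigenvalue $s(s-t_1)/(1-st_1)$. If $t_1>1$, this is unbounded as $s\to1/t_1$.

Parameters near this bound give a square-root acceleration. The proof follows the approach of Kahan [3] to SOR.

**Theorem 3.2.** *Let $A$ be a real symmetric $H$-matrix with unit diagonal and smallest eigenvalue $\delta$. Let $E$ be obtained from $S$ by replacing its nonzero entries by ones, and let $\gamma>0$ satisfy*

$$\|(I-E)x\|^2\le\gamma^2x^*Ax\quad\text{for all }x. \tag{3.3}$$

*Choose the $\alpha_i$ so that $W=(1-\sqrt\delta)E$. Then*

$$\rho(T_P)^2\le1-\frac{4\sqrt\delta}{(\gamma+4)^2}.$$

*Proof.* We have $0<\delta\le1$. Let $T_Px=\lambda x$ with $\|x\|=1$, and put

$$p=x^*Ax\ge\delta,\qquad l=x^*Lx,\qquad y=P^{-*}x.$$

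By (3.2),

$$d:=2\operatorname{Re}x^*Mx-p=y^*(I-WW^*)y\ge\sqrt\delta\,\|y\|^2.$$

Since $(1-\lambda)x^*Mx=p$, we also have $1-|\lambda|^2=pd/|x^*Mx|^2$.

The $H$-matrix property gives $|l|\le\frac12|x|^T|J||x|\le\frac12$. Hence $|\frac12-l|^2\le\frac12-\operatorname{Re}l=p/2$. Moreover, $\|(I-W)x\|\le(1+\gamma)\sqrt p$ and $1=\|P^*y\|\le2\|y\|$. Using $2P^{-1}-I=P^{-1}(I-W)$, we obtain

$$|x^*Mx|=\Big|\tfrac12y^*(I-W)x+\tfrac12-l\Big|\le\Big(\frac{1+\gamma}2+\sqrt2\Big)\|y\|\sqrt p\le\frac{\gamma+4}2\|y\|\sqrt p.$$

The assertion follows. □

*Remark 3.2.* Let $\mathcal A$ be the standard nearest-neighbor Dirichlet difference matrix of $-h^2\nabla\cdot(k\nabla u)$ on any bounded domain, in lexicographic order. Assume that $k$ is Lipschitz and positive near the closure of the domain. Put $D=\operatorname{diag}\mathcal A$, $A=D^{-1/2}\mathcal AD^{-1/2}$ and $x=D^{1/2}v$. The components of $(I-E)x$ are differences of $x$ across distinct grid edges, with $x=0$ outside the domain. Therefore

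$$\|(I-E)x\|^2\le C(v^*\mathcal Av+h^2\|v\|^2).$$

The discrete Poincaré inequality gives $\delta\ge ch^2$ and (3.3) with $\gamma\le C$. So Theorem 3.2 yields $\rho(T_P)\le1-ch$ for these problems.

The next result is the analogue of Young's eigenvalue relation. It uses his diagonal similarity [14].

**Theorem 3.3.** *Let $A=I-J$ be consistently ordered, let $M_P$ be nonsingular, and let $\zeta\ne0$. Then $\zeta^2$ is an eigenvalue of $T_P$ if and only if*

$$\det\big(\zeta I+W-(I+\zeta W)J\big)=0.$$

*Proof.* Let $\Lambda=\operatorname{diag}(\zeta^{\ell_i})$. The map $X\mapsto\Lambda^{-1}X\Lambda$ sends $L,U,W$ to $\zeta^{-1}L,\zeta U,\zeta W$. It therefore sends

$$\zeta^2M_P-N_P=\zeta^2I+W-(I+W)(\zeta^2L+U)$$

to $\zeta\,[\zeta I+W-(I+\zeta W)J]$. □

## 4. The optimum parameter

Fix a model sequence and let $P=I+\alpha S$, where $\alpha\ge0$ may depend on $m$. Put

$$t=a\alpha,\qquad\beta=1-2a.$$

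The method is well defined when $at\ne1$. Define

$$D_m(\zeta)=a^{-m}\det\big(\zeta I+tZ-(I+t\zeta Z)(\mu I+aZ+aZ^T)\big).$$

By Theorem 3.3 and diagonalization of $B$, the nonzero eigenvalues of $T_\alpha$ are the squares of the nonzero zeros of $D_m$, as $\mu$ runs over the eigenvalues of $B$. The polynomial $D_m$ is real and has degree at most $m$. For $|\mu|\le\beta$,

$$D_m(1)=a^{-m}\det\big((1-\mu)I-aZ-aZ^T\big)>0.$$

All limiting assertions below can be checked along subsequences. We therefore assume in the proofs that the bounded quantities converge, and we mark their limits by a hat. In limiting formulas, $a$ and $\beta$ stand for their limits. We put $\Delta=\lim m^2\delta\in(0,\infty)$, so that $m^2\eta\to\Delta-a\pi^2$.

### 4.1. The characteristic cubic

Let $j(z)=\mu+a(z+z^{-1})$, and let $z_1,z_2,z_3$ be the roots of

$$\begin{aligned}q(z)&=(z+t\zeta)(az^2+\mu z+a)-z(\zeta z+t)\\&=z\big[(z+t\zeta)(j(z)-1)+(1-\zeta)(z-t)\big].\end{aligned} \tag{4.1}$$

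Then

$$z_1z_2z_3=-t\zeta,\qquad q(-t\zeta)=t^2\zeta(1-\zeta^2). \tag{4.2}$$

**Lemma 4.1.** *Let $D_0=1$ and $F(w)=(\zeta+tw)/(1+t\zeta w)$. For fixed $a,t,\mu,\zeta$,*

$$\sum_{k\ge0}D_kw^k=\frac{a}{aw^2+\mu w+a-wF(w)}=\frac{1+t\zeta w}{\prod_{i=1}^3(1-z_iw)}. \tag{4.3}$$

*Consequently, $D_m$ is the divided difference $f[z_1,z_2,z_3]$ of $f(z)=z^{m+1}(z+t\zeta)$.*

*Proof.* Write $F(w)-\mu-aw=\sum_ie_iw^i$. Since $\det(I+t\zeta Z)=1$, the number $a^kD_k$ is the determinant of the Hessenberg matrix $\sum_ie_iZ^i-aZ^T$ of order $k$. Expansion along the first row gives $aD_k=\sum_{i<k}e_iD_{k-1-i}$, which proves (4.3). Finally, the coefficient of $w^k$ in $\prod_i(1-z_iw)^{-1}$ is the divided difference of $z^{k+2}$ at $z_1,z_2,z_3$. □

We use three forms of this result. For distinct roots,

$$D_m=\sum_{k=1}^3b_kz_k^{m+1},\qquad b_k=\frac{a(z_k+t\zeta)}{q'(z_k)},\qquad b_1+b_2+b_3=0. \tag{4.4}$$

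If $z_3\ne z_1,z_2$, then writing $z+t\zeta=(z-z_3)+(z_3+t\zeta)$ gives

$$D_m=(1+\theta)\frac{z_1^{m+1}-z_2^{m+1}}{z_1-z_2}-\theta\,\frac{z_2^{m+1}-z_3^{m+1}}{z_2-z_3},\qquad\theta=\frac{z_3+t\zeta}{z_1-z_3}, \tag{4.5}$$

interpreted by continuity when $z_1=z_2$. Finally, if $D_m=0$, Newton's interpolation formula gives

$$f(z_1)=f(z_2)+(z_1-z_2)f[z_2,z_3]. \tag{4.6}$$

For bounded parameters, the right side of (4.6) is $O(m\max(|z_2|,|z_3|)^m)$. Hence:

**(D)** If $|\hat z_1|>\max(|\hat z_2|,|\hat z_3|)$ and $\hat z_1+\hat t\hat\zeta\ne0$, then $D_m(\zeta)\ne0$ for large $m$.

Near parameters at which $q$ has a nonzero double root and a distinct simple root $z_3$, we write

$$z_{1,2}=\chi e^{\pm i\vartheta},\qquad\vartheta\text{ near }0. \tag{4.7}$$

The quantities $\chi$ and $\vartheta^2$ are symmetric in $z_1,z_2$. They are therefore analytic in $(\zeta,t,\mu,a)$, as is $z_3$.

### 4.2. Zeros near the unit circle

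For $\kappa\ge a^{-1/2}$, let

$$g(\kappa)=4\big(a\kappa-\sqrt{a^2\kappa^2-a}\big),$$

the smaller root of $y^2-8a\kappa y+16a=0$. The first lemma concerns smooth errors. Its scaling is the one Garabedian [1] used for SOR.

**Lemma 4.2.** *Let $\mu=\rho(B)$, $t\ge0$ and $(1-t)/\sqrt\delta\to\kappa\in(a^{-1/2},\infty]$. For large $m$, the polynomial $D_m$ has a real zero $\zeta<1$ with*

$$1-\zeta\le\begin{cases}(g(\kappa)+o(1))\sqrt\delta,&\kappa<\infty,\\(1+o(1))\,\delta\,\dfrac{1+t}{1-t},&\kappa=\infty.\end{cases}$$

*Proof.* Consider $\zeta=1-\sigma$, where $\sigma>0$ and the limits

$$s=\lim m\sigma,\qquad v=\lim m^2\sigma\frac{1-t}{1+t}$$

are finite. If $s>0$, then $\hat t=1$. For $z=e^{x/m}$, (4.1) gives, locally uniformly in $x\in\mathbb C$,

$$\frac{m^2q(z)}{z(z+t\zeta)}\to ax^2+\frac s2x+v-\Delta+a\pi^2.$$

By Hurwitz's theorem, two roots satisfy $m\log z_{1,2}\to-s/(4a)\pm i\nu$, where

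$$a(\nu^2-\pi^2)=v-\frac{s^2}{16a}-\Delta.$$

By (4.2), $z_3\to-\hat t$ and $|z_3|^m=O(1)$. Hence $\theta\to0$ in (4.5), and

$$\frac{D_m(1-\sigma)}m\to e^{-s/(4a)}\frac{\sin\nu}{\nu}.$$

If $\pi<\nu<2\pi$, this limit is negative, so $D_m$ has a zero in $(1-\sigma,1)$.

For $\kappa=\infty$, take $\sigma=(1+\varepsilon)\delta(1+t)/(1-t)$. Then $s=0$ and $a(\nu^2-\pi^2)=\varepsilon\Delta$. For $\kappa<\infty$, take $\sigma=y\sqrt\delta$ with $y=g(\kappa)+\varepsilon$. Then

$$a(\nu^2-\pi^2)=-\frac{\Delta}{16a}(y^2-8a\kappa y+16a).$$

In both cases $\pi<\nu<2\pi$ for all small $\varepsilon>0$. □

A second family of zeros comes from oscillatory errors. For $t$ near $1$, put

$$r=r(t)=\frac{t-a}{t(1-at)}=1-\frac{2a}{1-a}(1-t)+O((1-t)^2). \tag{4.8}$$

The next proof is a local form of a standard argument on limits of zeros; compare [11, 12].

**Lemma 4.3.** *Let $\mu=\rho(B)$ and $|1-t|\le m^{-7/8}$. For large $m$, the polynomial $D_m$ has a zero with $\big||\zeta|-r(t)\big|\le m^{-3/2}$.*

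*Proof.* If $\mu$ is replaced by $\mu_t=1-a(t+t^{-1})$, the cubic factors as

$$q(z)=(z-t)\big[az^2+(1-at)(r-\zeta)z-a\zeta\big].$$

The quadratic factor has discriminant $(1-at)^2(r-\zeta)^2+4a^2\zeta$. Since $a<1-a$, for $t$ near $1$ this has two simple nonreal zeros with product $r^2$. Let $\zeta_*$ be the one in the upper half-plane, so that $|\zeta_*|=r$. At $\zeta=\zeta_*$, the double root of $q$ has square $-\zeta_*$, and so it stays away from the third root $t$. Thus (4.7) applies. At this point $\vartheta^2=0$, and $\partial\vartheta^2/\partial\zeta$ tends to some $K\ne0$.

Return to $\mu=\rho(B)=\mu_t+O(m^{-7/4})$, and put $\zeta=\zeta_*+m^{-3/2}u$. Uniformly for $|u|<1$,

$$\vartheta^2=m^{-3/2}(Ku+o(1)),\qquad|\chi|=1+O(m^{-7/8}),\qquad|z_3|=1+O(m^{-7/8}).$$

By (4.3), $|D_m|\le Cm^2\max_k|z_k|^m$. Hence the functions

$$V_m(u)=m^{-1/4}\log|D_m(\zeta_*+m^{-3/2}u)|$$

are uniformly bounded above.

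Fix $u$ with $Ku\notin[0,\infty)$. By (4.2), the numbers $z_k+t\zeta$ stay away from zero. Thus $|b_1|,|b_2|\asymp m^{3/4}$ and $b_3=O(1)$. The term of (4.4) belonging to the larger of $z_1,z_2$ dominates, and

$$V_m(u)\to|\operatorname{Im}\sqrt{Ku}\,|.$$

Suppose that $D_m$ has no zero with $|u|<1$ for infinitely many $m$. Those $V_m$ are harmonic, and by Harnack's inequality a subsequence converges locally uniformly to a harmonic function. By continuity, that function is $|\operatorname{Im}\sqrt{Ku}\,|$. But this is nonconstant and has an interior minimum, a contradiction. □

**Lemma 4.4.** *Let $\mu=\rho(B)$ and $t\ge1+m^{-7/8}$. For large $m$, the polynomial $D_m$ has a zero with $|1-\zeta|\le m^{-2}$.*

*Proof.* Write $1-\mu=2a\cosh\nu$ with $0\le\nu\le C/m$, and put $p(w)=(1-e^\nu w)(1-e^{-\nu}w)$. From (4.3),

$$\sum_kD_k(1)w^k=\frac1{p(w)},\qquad\sum_kD_k'(1)w^k=\frac{w(1-tw)}{a(1+tw)p(w)^2}.$$

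The first identity gives $0<D_m(1)\le Cm$.

In Cauchy's formula for $D_m'(1)$, move the contour to $|w|=e^{-\nu-1/m}$. On this circle, for large $m$,

$$|w|^{-m}\le C,\qquad|p(w)|\ge cm^{-2},\qquad|tw|\ge1+1/m.$$

The last inequality gives $|1-tw|/|1+tw|\le2m+1$, so the integral is $O(m^5)$ uniformly in $t$. The only pole crossed is $-1/t$. Its contribution has modulus $2t^{m-1}/(a\,p(-1/t)^2)\ge ct^{m-1}$, which grows faster than any power of $m$.

Hence $|D_m'(1)/D_m(1)|\ge m^3$ for large $m$. This quotient is the sum of $1/(1-\zeta)$ over at most $m$ zeros, and the assertion follows. □

### 4.3. Exclusion of larger zeros

In this subsection we suppose that, along a subsequence, $|\mu|\le\rho(B)$ and

$$D_m(\zeta)=0,\qquad\frac{1-t}{\sqrt\delta}\to\kappa\in(0,\infty),\qquad\frac{1-|\zeta|}{\sqrt\delta}\to y\in\Big[0,\frac{2a\kappa}{1-a}\Big). \tag{4.9}$$

Put $\tau=\kappa\sqrt\Delta$, $s=y\sqrt\Delta$ and $s_0=2a\tau/(1-a)$. Then

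$$m(1-t)\to\tau,\qquad m(1-|\zeta|)\to s,\qquad m(1-r)\to s_0,\qquad s<s_0<4a\tau.$$

**Lemma 4.5.** *Under (4.9), $\zeta^2\to1$.*

*Proof.* Suppose not. After conjugation we may assume $\operatorname{Im}\hat\zeta>0$. By (4.2), the limit cubic $\hat q$ does not vanish at $0$ or $-\hat\zeta$. Write

$$q(z)=z(z+t\zeta)(\mu-\phi(z)),\qquad\phi(z)=\frac{\zeta z+t}{z+t\zeta}-a(z+z^{-1}).$$

Direct calculation gives

$$\operatorname{Im}\phi(z)=\frac{(|z|^2-t^2)\operatorname{Im}\zeta-t(1-|\zeta|^2)\operatorname{Im}z}{|z+t\zeta|^2}+a\frac{1-|z|^2}{|z|^2}\operatorname{Im}z. \tag{4.10}$$

In particular, $\hat\phi$ is real on the unit circle, away from its pole.

*Step 1: a circle free of roots.* Let $\Gamma$ be the circle $|z|^2=r$. Uniformly on $\Gamma$,

$$m|z+t\zeta|^2\operatorname{Im}\phi(z)=\Psi(z)+o(1),$$

where

$$\Psi(z)=(2\tau-s_0)\operatorname{Im}\hat\zeta+\big(as_0|z+\hat\zeta|^2-2s\big)\operatorname{Im}z.$$

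We claim that $\Psi(z)>0$ at every root $z$ of $\hat q$ with $|z|=1$. This is clear for $z=\pm1$, since $2\tau-s_0=2\tau\beta/(1-a)$. For nonreal $z$, put $j=\hat\mu+2a\operatorname{Re}z\in[-1,1]$. The equation $\hat q(z)=0$ gives

$$\hat\zeta=\frac{zj-1}{z-j},\qquad\operatorname{Im}\hat\zeta=\frac{(1-j^2)\operatorname{Im}z}{|z-j|^2},\qquad|z+\hat\zeta|^2=\frac{4(\operatorname{Im}z)^2}{|z-j|^2}.$$

Thus $\operatorname{Im}z>0$. The identity

$$\beta(1-j^2)+4a^2(\operatorname{Im}z)^2-2a|z-j|^2=\beta^2-\hat\mu^2$$

now yields

$$\Psi(z)=\left[\frac{2\tau}{1-a}\,\frac{\beta^2-\hat\mu^2}{|z-j|^2}+2(s_0-s)\right]\operatorname{Im}z>0.$$

Consequently, on the parts of $\Gamma$ in small fixed neighborhoods of these roots, $\operatorname{Im}\phi\ge c/m$ and $|z+t\zeta|\ge c$. On the rest of $\Gamma$, $|q|\ge c$. Let $q_\varepsilon$ denote $q$ with $\mu-i\varepsilon$ in place of $\mu$. Then, for some $\varepsilon_0>0$ and all large $m$,

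$$|q_\varepsilon(z)|\ge c/m\qquad(z\in\Gamma,\ 0\le\varepsilon\le\varepsilon_0). \tag{4.11}$$

*Step 2: counting the roots.* For every $\varepsilon>0$, the cubic $\hat q_\varepsilon$ has no root on the unit circle, because $\hat\phi$ is real there and $\hat q_\varepsilon(-\hat\zeta)\ne0$. As $\varepsilon\to\infty$, its roots tend to $0$, $-\hat\zeta$ and $\infty$. By (4.10), each root satisfies

$$-\varepsilon=(|z|^2-1)\left(\frac{\operatorname{Im}\hat\zeta}{|z+\hat\zeta|^2}-\frac{a\operatorname{Im}z}{|z|^2}\right).$$

So the root near $-\hat\zeta$ lies inside the unit circle. Hence, for every $\varepsilon>0$, exactly one root of $\hat q_\varepsilon$ lies outside.

For large $m$, the cubic $q_{\varepsilon_0}$ therefore has exactly one root outside $\Gamma$. By (4.11), so does $q$. Call this root $z_1$. The roots are bounded, so (4.11) also shows that each has distance at least $c/m$ from $\Gamma$. Thus

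$$\limsup|z_k/z_1|^{m+1}<1,\qquad k=2,3. \tag{4.12}$$

By (D), $|\hat z_1|=1$. By (4.2), all three limit roots then have modulus one.

*Step 3: the contradiction.* We distinguish two cases.

Case (I): $\hat z_2=\hat z_3$. Label the roots so that $|z_2|\ge|z_3|$, and put $d=\sqrt r-|z_2|$ and $d'=|z_2-z_3|$. Both tend to zero. At the point of $\Gamma$ nearest to $z_2$, (4.11) gives $d(d+d')\ge c/m$. Hence $md\to\infty$.

The left side of (4.6) has modulus at least $cr^{m/2}$. The right side has modulus at most

$$Cr^{m/2}e^{-md}\big(1+\min(m,1/d')\big).$$

If $d'\ge d$, then $1/d'\le Cmd$. If $d'<d$, then $m\le C(md)^2$. So the right side is $o(r^{m/2})$, a contradiction.

Case (II): $\hat z_2\ne\hat z_3$. The roots are distinct for large $m$, and (4.4) gives

$$1=p_2(z_2/z_1)^{m+1}+p_3(z_3/z_1)^{m+1},\qquad p_k=-b_k/b_1. \tag{4.13}$$

Here

$$p_2=\frac{(z_2+t\zeta)(z_1-z_3)}{(z_1+t\zeta)(z_2-z_3)},\qquad p_3=1-p_2,$$

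so both have finite limits. We show that these limits are nonnegative. If $\hat z_1$ equals $\hat z_2$ or $\hat z_3$, they are $0$ and $1$ in some order.

Otherwise the limit roots are simple. Their continuations $\hat z_k(\varepsilon)$ as roots of $\hat q_\varepsilon$ satisfy

$$\frac{d}{d\varepsilon}\log\hat z_k(\varepsilon)\Big|_{\varepsilon=0}=\frac{i\hat b_k}a=\frac1{i\hat z_k\hat\phi'(\hat z_k)}.$$

This number is nonzero, and it is real because $\hat\phi$ is real on the unit circle. By (4.11), the corresponding roots of $q_\varepsilon$ do not cross $\Gamma$. Letting $m\to\infty$ for small fixed $\varepsilon>0$, we get $|\hat z_1(\varepsilon)|\ge1$ and $|\hat z_k(\varepsilon)|\le1$ for $k=2,3$. Hence $i\hat b_1>0$, while $i\hat b_2,i\hat b_3<0$. So $\hat p_2,\hat p_3>0$.

Thus $|p_2|+|p_3|\to1$, and (4.13) contradicts (4.12). □

**Lemma 4.6.** *Under (4.9), $y^2-8a\kappa y+16a\le0$. In particular, $\kappa\ge a^{-1/2}$ and $y\ge g(\kappa)$.*

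*Proof.* Replacing $(\zeta,\mu)$ by $(-\zeta,-\mu)$ multiplies $D_m$ by $(-1)^m$. By Lemma 4.5, we may therefore assume $\zeta\to1$. Then

$$\hat q(z)=(z+1)\big(az^2+(\hat\mu-1)z+a\big).$$

If $\hat\mu<\beta$, this cubic has a dominant root larger than $1$, contrary to (D). Hence $\hat\mu=\beta$, and (4.7) applies with $\chi\to1$, $\vartheta\to0$ and $z_3\to-1$.

Put $\xi=\log\zeta$ and $u=\log t$. Then $m\operatorname{Re}\xi\to-s$ and $mu\to-\tau$. Also $\xi\ne0$, since $D_m(1)>0$.

Replacing $(\zeta,t)$ by $(\zeta^{-1},t^{-1})$ inverts the roots of $q$. When $t=|\zeta|=1$, the set of roots is thus invariant under $z\mapsto1/\bar z$, and the simple root near $-1$ has modulus one. By analyticity, along our sequence $|z_3|=1+O(1/m)$. Then (4.2) gives $|\chi|=1+O(1/m)$. Also $z_3+t\zeta=O(|\xi|)$, because this quantity vanishes at $\zeta=1$.

Label the roots so that $|z_2|\le|\chi|$. Then (4.5) and $D_m=0$ give

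$$\frac{\sin((m+1)\vartheta)}{\sin\vartheta}=O(|\xi|).$$

Therefore $(m+1)\vartheta=k\pi+O(|\xi\vartheta|)$ for an integer $k=k_m$. We have $k\ne0$, since otherwise the quotient would be asymptotic to $m+1$. It follows that

$$\vartheta^2=\Big(\frac{k\pi}{m+1}\Big)^2\big(1+O(|\xi|/m)\big).$$

As $\vartheta\to0$, we conclude that

$$\operatorname{Im}\vartheta^2=o(|\xi|/m),\qquad m^2\operatorname{Re}\vartheta^2\ge\pi^2-o(1). \tag{4.14}$$

We next expand the analytic function $\vartheta^2$. It is real for real arguments and invariant under $(\xi,u)\mapsto(-\xi,-u)$. At $\xi=0$ it is determined by $2a\cos\vartheta=1-\mu$, independently of $u$. Hence

$$\vartheta^2=\Theta(\mu)-\xi^2X(\xi^2,\mu)+\xi u\,Y(\xi,u,\mu), \tag{4.15}$$

where $\Theta,X,Y$ are analytic (also in $a$) and real for real arguments, and

$$\Theta(\mu)=-(1+o(1))\frac{\beta-\mu}a.$$

For $\mu=\beta$ and $z=e^x$, the terms of lowest degree of $q$ in $(x,\xi,u)$ are $2ax^2-\xi(x-u)$. The discriminant of this quadratic shows that $X\to1/(16a^2)$ and $Y\to1/(2a)$.

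Since $w\mapsto wX(w,\mu)$ is real on the real axis, $\operatorname{Im}(\xi^2X)=(1/(16a^2)+o(1))\operatorname{Im}\xi^2$. So (4.15) gives

$$\operatorname{Im}\vartheta^2=\frac{s-4a\tau}{8a^2m}\operatorname{Im}\xi+o(|\xi|/m).$$

Because $s<4a\tau$, (4.14) forces $\operatorname{Im}\xi=o(|\xi|)$. Thus $m\xi\to-s$. Taking real parts in (4.15), and using (4.14) and $\beta-\mu\ge\eta$, we obtain

$$\pi^2\le-\frac{\Delta-a\pi^2}a-\frac{s^2}{16a^2}+\frac{s\tau}{2a}.$$

Substituting $s=y\sqrt\Delta$ and $\tau=\kappa\sqrt\Delta$ completes the proof. □

### 4.4. The main theorem

The preceding lemmas determine the rate and its maximum.

**Theorem 4.1.** *Consider a model sequence and the preconditioner $I+\alpha S$, with $\alpha\ge0$ and $a^2\alpha\ne1$. Put*

$$\kappa_*=\frac{2(1-a)}{\sqrt{a(3-4a)}}.$$

*The following statements hold as $m\to\infty$.*

(i) *If $(1-a\alpha)/\sqrt\delta\to\kappa\in(0,\infty)$, then*

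$$\frac{R(T_\alpha)}{\sqrt\delta}\to\begin{cases}\dfrac{4a\kappa}{1-a},&\kappa\le\kappa_*,\\[2mm]8\big(a\kappa-\sqrt{a^2\kappa^2-a}\big),&\kappa\ge\kappa_*.\end{cases}$$

(ii) *The optimum rate satisfies*

$$\sup_\alpha R(T_\alpha)\sim8\sqrt{\frac{a\delta}{3-4a}}.$$

*A sequence of parameters attains this rate asymptotically if and only if $(1-a\alpha)/\sqrt\delta\to\kappa_*$.*

(iii) *In comparison with optimum SOR,*

$$\frac{\sup_\alpha R(T_\alpha)}{R(\mathcal L_{\omega_b})}\to\sqrt{\frac{8a}{3-4a}}.$$

*Proof.* The function $g$ is strictly decreasing, $\kappa_*>a^{-1/2}$, and

$$g(\kappa_*)=\frac{2a\kappa_*}{1-a}=4\sqrt{\frac a{3-4a}}.$$

Set $g=\infty$ on $(0,a^{-1/2})$, and let $G(\kappa)=\min\{2a\kappa/(1-a),\,g(\kappa)\}$. The first expression is the minimum for $\kappa\le\kappa_*$, and the second for $\kappa\ge\kappa_*$. So $G$ has its unique maximum at $\kappa_*$.

For (i), put $y_m=(1-\sqrt{\rho(T_\alpha)})/\sqrt\delta$. By Theorem 3.1, $y_m>0$ for large $m$. Lemma 4.3 with (4.8) for $\kappa\le\kappa_*$, and Lemma 4.2 for $\kappa\ge\kappa_*$, give $\limsup y_m\le G(\kappa)$. Lemma 4.6, applied to a zero of largest modulus over all eigenvalues $\mu$ of $B$, gives $\liminf y_m\ge G(\kappa)$. Hence $R(T_\alpha)/\sqrt\delta\to2G(\kappa)$.

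For (ii), take any sequence of parameters and pass to a subsequence on which $(1-t)/\sqrt\delta\to\kappa\in[-\infty,\infty]$. There are three possibilities.

- If $0<\kappa<\infty$, part (i) applies.
- If $\kappa=\infty$, Lemma 4.2 gives $\rho(T_\alpha)\ge1-o(\sqrt\delta)$.
- If $\kappa\le0$, then $t\ge1-o(\sqrt\delta)$. The bound $\rho(T_\alpha)\ge1-o(\sqrt\delta)$ follows from Lemma 4.3 when $t\le1+m^{-7/8}$, since $r$ is increasing near $1$. It follows from Lemma 4.4 otherwise.

Thus $\limsup R(T_\alpha)/\sqrt\delta\le2G(\kappa_*)$ along the subsequence, with equality only when $\kappa=\kappa_*$. Together with (i), this proves (ii). Part (iii) follows from Lemma 2.2. □

*Remark 4.1.* For fixed $\alpha$ with $0\le\alpha<1/\lim a$, Lemma 4.2 gives

$$R(T_\alpha)\le(2+o(1))\,\frac{1+a\alpha}{1-a\alpha}\,\delta.$$

The Gauss-Seidel rate is asymptotic to $2\delta$. On model sequences, the classical choices $\alpha\in[0,1]$ therefore gain a factor less than $3$.

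*Remark 4.2.* Theorem 4.1 compares rates per sweep. For a five-point matrix, an interior row of $PA$ has up to eight nonzero entries, so an MGS sweep costs more than an SOR sweep. The theorem does not optimize over row-dependent parameters. Nor does it cover $P_{\max}(\alpha)$ of [8]. When the coupling along the lines is the largest, that preconditioner with equal parameters differs from $I+\alpha S$ only in the rows that end a line.

## 5. Examples

In each example we use Dirichlet conditions, the natural ordering and $h=1/(m+1)$.

**Example 5.1.** For the standard discretization of the Poisson equation on the unit cube of dimension $d\ge2$,

$$a=\frac1{2d},\qquad\rho(B)=\Big(1-\frac1d\Big)\cos\pi h,\qquad\delta=1-\cos\pi h.$$

The ratio in Theorem 4.1(iii) is $2/\sqrt{3d-2}$. For $d=2$, the asymptotically optimum parameter and spectral radius are

$$\alpha=4-6\pi h+o(h),\qquad\rho(T_\alpha)=1-2\pi h+o(h).$$

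This spectral radius agrees with that of optimum SOR to first order. For $d\ge3$, optimum SOR is faster than MGS with any $\alpha\ge0$ on all sufficiently fine meshes.

**Example 5.2.** Consider the operator $-k\,u_{xx}-u_{yy}$ on the unit square, with fixed $k>0$ and lines in the $x$-direction. Then $a=k/(2k+2)$, and the ratio is

$$2\sqrt{\frac{k}{k+3}}.$$

It exceeds $1$ exactly when $k>1$, and it approaches $2$ as $k\to\infty$. So MGS gains over optimum SOR at leading order exactly when $S$ carries the larger coupling. This gives quantitative support to the choice of the largest entry in [6, 8, 15].

**Example 5.3.** Consider central differences for $-\triangle u+u_x+2u_y$, the operator of [8, Example 4.2]. The off-diagonal entries of $A$ are $-(2\pm h)/8$ and $-(1\pm h)/4$. A positive diagonal similarity commutes with the construction of $T_\alpha$. It transforms these matrices into a model sequence with

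$$a=\frac{\sqrt{4-h^2}}8,\qquad\rho(B)=\frac{\sqrt{1-h^2}}2\cos\pi h,\qquad\delta\sim\Big(\frac{\pi^2}2+\frac5{16}\Big)h^2.$$

The asymptotically optimum parameter and rate are therefore

$$\alpha=4-3h\sqrt{4\pi^2+5/2}+o(h),\qquad R(T_\alpha)\sim h\sqrt{4\pi^2+5/2}.$$

By Theorem 3.1, the method converges for all $0\le\alpha\le4$ on every mesh.

For illustration, [8, Table 2] lists the spectral radii $0.9152$, $0.9158$ and $0.9261$ for $P_{\max}(\alpha)$ with $\alpha=3.8$ and $m=9,10,16$. The oscillatory zeros of Lemma 4.3 suggest the value $r(0.95)^2\approx0.934$. The figures are close, although those meshes are coarse and the preconditioners differ at the ends of the lines.

## References

[1] P. R. Garabedian, *Estimation of the relaxation factor for small mesh size*, Math. Tables Aids Comput. **10** (1956), 183–185.

[2] A. D. Gunawardena, S. K. Jain, and L. Snyder, *Modified iterative methods for consistent linear systems*, Linear Algebra Appl. **154/156** (1991), 123–143.

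[3] W. Kahan, *Gauss-Seidel Methods of Solving Large Systems of Linear Equations*, Ph.D. thesis, University of Toronto, 1958.

[4] T. Kohno, H. Kotakemori, H. Niki, and M. Usui, *Improving the modified Gauss-Seidel method for Z-matrices*, Linear Algebra Appl. **267** (1997), 113–123.

[5] T. Kohno and H. Niki, *On the preconditioned iterative methods* (in Japanese), RIMS Kôkyûroku **990** (1997), 31–40.

[6] H. Kotakemori, K. Harada, M. Morimoto, and H. Niki, *A comparison theorem for the iterative method with the preconditioner* $(I+S_{\max})$, J. Comput. Appl. Math. **145** (2002), no. 2, 373–378.

[7] W. Li and W. W. Sun, *Modified Gauss-Seidel type methods and Jacobi type methods for Z-matrices*, Linear Algebra Appl. **317** (2000), no. 1-3, 227–240.

[8] S.-X. Miao and B. Zheng, *On convergence of the modified Gauss-Seidel iterative method for H-matrix linear system*, Commun. Korean Math. Soc. **28** (2013), no. 3, 603–613.

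[9] H. Niki, T. Kohno, and M. Morimoto, *The preconditioned Gauss-Seidel method faster than the SOR method*, J. Comput. Appl. Math. **219** (2008), no. 1, 59–71.

[10] J. M. Ortega and R. J. Plemmons, *Extensions of the Ostrowski-Reich theorem for SOR iterations*, Linear Algebra Appl. **28** (1979), 177–191.

[11] P. Schmidt and F. Spitzer, *The Toeplitz matrices of an arbitrary Laurent polynomial*, Math. Scand. **8** (1960), 15–38.

[12] A. D. Sokal, *Chromatic roots are dense in the whole complex plane*, Combin. Probab. Comput. **13** (2004), 221–261.

[13] Y. Song, *On preconditioned AOR method for solving linear systems*, arXiv:2002.00690, 2020.

[14] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.

[15] B. Zheng and S.-X. Miao, *Two new modified Gauss-Seidel methods for linear system with M-matrices*, J. Comput. Appl. Math. **233** (2009), no. 4, 922–930.
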